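# PARAMETRIC CONVEX SEMI-INFINITE PROGRAMMING PROBLEMS: SOLUTION FUNCTIONS UNDER CONTACT OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

**Keywords:** convex optimization, semi-infinite programming, parametric problems, degenerate lower level problem, Puiseux series

**Abstract.** We consider parametric convex semi-infinite problems with a compact polyhedral index set, the Slater condition, and finitely many active indices at a nominal solution. The usual quadratic growth in the lower level problem is replaced by growth of an arbitrary finite order $N$, for a $C^N$ constraint function. From Taylor coefficients of the data we construct a finite-dimensional minimax problem. If its objective is finite somewhere and a second-order condition on the Lagrangian holds, then the solution function has a one-sided derivative, which is the unique solution of this problem. For $C^\infty$ data with positive definite Hessians of the Lagrangian, we obtain a complete asymptotic expansion of the solution function and show that growth of finite order cannot be replaced by a weaker condition on the nominal constraint.

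## 1. Introduction

A basic question of parametric optimization is whether an optimal solution has a one-sided derivative with respect to the parameter, and how to find it from the unperturbed problem. In semi-infinite programming (SIP), the answer depends on the way the constraint function touches zero at the active indices. The closest known results fall into three groups.

A. **Parabolic theories.** Bonnans and Cominetti [2] and Bonnans, Cominetti and Shapiro [3] expand the value and the solutions by means of paths $x^0+\varepsilon\varkappa+\varepsilon^2w+o(\varepsilon^2)$; see also [4]. The curvature term in these expansions goes back to Kawasaki [5]. Such paths suffice under second-order regularity [3] or parabolic regularity [6]. For SIP, the former property is derived in [3; 4] from quadratic growth in the lower level problem.

B. **Tame data.** Definable Lipschitz mappings are directionally differentiable [7], and definable prox-regular functions are twice epi-differentiable [8, Proposition 3.3]. These are existence statements, and they do not apply to general smooth data.

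C. **Conditional results.** Kostyukova and Tchemisova [1, Theorem 3.6] allow a degenerate lower level problem. They assume that the solution function and all active indices have finite derivatives, impose a sign condition on the derivative $\varkappa^*$ of the solution, and prove that $\varkappa^*$ solves an explicit minimax problem.

We study the same problem as [1]:

$$
(\mathrm{SIP}(\varepsilon)):\quad \min_{x\in\mathbb R^n} f_*(x,\varepsilon)\quad\text{s. t.}\quad f(x,t,\varepsilon)\leqslant0\quad\forall t\in T:=\{t\in\mathbb R^p: a_i^\top t\leqslant b_i,\ i\in I\}.
$$

Here $T$ is a compact polyhedron, and $f_*$, $f$ are $C^2$ functions, convex in $x$ for $t\in T$ and small $\varepsilon\geqslant0$. We assume the Slater condition and a finite active set at a nominal solution $x^0$.

Our aim is to prove the existence of $\varkappa^*$, and to find it, when the lower level problem has growth of any finite order $N$ and $f\in C^N$. The main result, Theorem 3.5, identifies the exact second-order limit of (SIP($\varepsilon$)) as a finite-dimensional minimax problem over arcs with fractional exponents. If its objective is finite somewhere and a second-order condition on the Lagrangian holds, then $\varkappa^*$ exists and is its unique solution. All hypotheses concern the data at $(x^0,0)$. Fractional exponents are needed: in Example 5.1 the first component of $\varkappa^*$ is $10/11$, whereas the problem of [1] gives $1$ and parabolic paths give $2/3$.

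For $C^\infty$ data with positive definite Hessians of the Lagrangian, Theorem 3.7 expands the solution to all orders, and Theorem 4.1 shows that the growth assumption cannot be weakened. Theorem 4.2 needs no growth assumption. It contains [1, Theorem 3.6] and shows that the sign condition there is redundant.

## 2. Problem Statement, Notation, and Assumptions

All limits in $\varepsilon$ are taken as $\varepsilon\downarrow0$. Let $X(\varepsilon)$ and $v(\varepsilon)$ be the feasible set and the optimal value of (SIP($\varepsilon$)), and let $x^0$ solve (SIP(0)). A path $x(\varepsilon)\in X(\varepsilon)$ is *$o(\varepsilon^2)$-optimal* if $f_*(x(\varepsilon),\varepsilon)\leqslant v(\varepsilon)+o(\varepsilon^2)$.

**Assumption 2.1.** *There is $\bar x$ with $f(\bar x,t,0)<0$ for all $t\in T$, and the set $T_a:=\{t\in T:f(x^0,t,0)=0\}=\{t_j^0,\ j\in J^0\}$ is nonempty and finite.*

Put $d(t):=\operatorname{dist}(t,T_a)$.

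**Assumption 2.2.** *For some integer $N\geqslant2$ and some $c>0$, the function $f$ is of class $C^N$ and*
$$f(x^0,t,0)\leqslant-c\,d(t)^N\quad\forall t\in T.$$

For $N=2$ this is quadratic growth. If $f\in C^\infty$ and $f(x^0,\cdot,0)$ is real analytic, Assumption 2.2 holds for some $N$ by the Łojasiewicz inequality.

We follow the notation of [1] with small changes. Let $q_0,\omega_0$ be the derivatives of $f_*$ in $x$ and $\varepsilon$ at $(x^0,0)$, and let $q_j,\omega_j$ be those of $f$ at $(x^0,t_j^0,0)$; we take $0\notin J^0$. By the Slater condition, the multiplier set
$$Y:=\Big\{y\geqslant0:\ q_0+\sum_{j\in J^0}y_jq_j=0\Big\}$$
is nonempty and compact. Put $v_1:=\omega_0+\max_{y\in Y}\sum_jy_j\omega_j$, and let $Y^0$ be the set of maximizers. Let $J_*^*$ consist of those $j$ for which $y_j>0$ for some $y\in Y^0$. Fix $\bar y\in Y^0$ with $\bar y_j>0$ for all $j\in J_*^*$.

The affine functions $\lambda_0(h):=q_0^\top h+\omega_0-v_1$ and $\lambda_j(h):=q_j^\top h+\omega_j$ satisfy
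$$\lambda_0(h)+\sum_{j\in J_*^*}y_j\lambda_j(h)=0\quad\forall h\in\mathbb R^n,\ y\in Y^0.\tag{1}$$
By linear programming duality, the set
$$\mathcal X^*:=\{\varkappa:\ \lambda_0(\varkappa)\leqslant0,\ \lambda_j(\varkappa)\leqslant0,\ j\in J^0\}$$
is nonempty. By (1), the functions $\lambda_0$ and $\lambda_j$, $j\in J_*^*$, vanish on it.

Let $\Omega_0(h)$ and $\Omega_j(h)$ be one half of the second derivatives at $\varepsilon=0$ of $f_*(x^0+\varepsilon h,\varepsilon)$ and $f(x^0+\varepsilon h,t_j^0,\varepsilon)$. Define
$$\dot f(t,h):=\nabla_xf(x^0,t,0)^\top h+\partial_\varepsilon f(x^0,t,0),$$
$$K(j):=\{\tau:\ a_i^\top\tau\leqslant0\text{ if }a_i^\top t_j^0=b_i;\ \ \nabla_tf(x^0,t_j^0,0)^\top\tau=0\},$$
$$\Psi_j(\tau,h):=\tfrac12\tau^\top\nabla^2_{tt}f(x^0,t_j^0,0)\tau+\tau^\top\nabla_t\dot f(t_j^0,h),\qquad\rho_j(h):=\sup_{\tau\in K(j)}\Psi_j(\tau,h)\in[0,+\infty].$$
The minimax problem [1, (53)] is
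$$F(\varkappa):=\Omega_0(\varkappa)+\max_{y\in Y^0}\sum_{j\in J_*^*}y_j\big(\Omega_j(\varkappa)+\rho_j(\varkappa)\big)\to\min_{\varkappa\in\mathcal X^*}.\tag{2}$$

Finally, put
$$L(x,y,\varepsilon):=f_*(x,\varepsilon)+\sum_{j\in J^0}y_jf(x,t_j^0,\varepsilon),\qquad H(y):=\nabla^2_{xx}L(x^0,y,0),$$
and denote the constraint violation by $g(x,\varepsilon):=\max\{0,\max_{t\in T}f(x,t,\varepsilon)\}$. Theorems 3.7 and 4.1 use one more assumption.

**Assumption 2.3.** *The matrix $H(y)$ is positive definite for every $y\in Y^0$.*

Suppose that $\varepsilon_m\downarrow0$ and that optimal solutions $x_m$ of (SIP($\varepsilon_m$)) converge to $x^0$. By the optimality conditions [4, Section 5.4], for large $m$ there are finitely many active indices $t_{sm}$ and numbers $y_{sm}\geqslant0$ such that $x_m$ minimizes
$$L_m(x):=f_*(x,\varepsilon_m)+\sum_sy_{sm}f(x,t_{sm},\varepsilon_m)\tag{3}$$
over $\mathbb R^n$, with $L_m(x_m)=v(\varepsilon_m)$. Clearly $\max_sd(t_{sm})\to0$. Let $S_{jm}$ be the set of those $s$ for which $t_j^0$ is the point of $T_a$ nearest to $t_{sm}$, and put $y_j^m:=\sum_{s\in S_{jm}}y_{sm}$. We need two standard facts.

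**Lemma 2.4.** *Let Assumption 2.1 hold. Then:*

*i) there is $C$ such that $\operatorname{dist}(x,X(\varepsilon))\leqslant Cg(x,\varepsilon)$ for $x$ near $x^0$ and small $\varepsilon\geqslant0$;*

*ii) the sequence $y^m$ is bounded, and its cluster points belong to $Y^0$.*

**Proof.** There is $\sigma>0$ such that $f(\bar x,\cdot,\varepsilon)\leqslant-\sigma$ on $T$ for small $\varepsilon$. By convexity, $x+\frac{g}{g+\sigma}(\bar x-x)\in X(\varepsilon)$, where $g=g(x,\varepsilon)$. This proves i).

The inequality $v(\varepsilon_m)\leqslant L_m(\bar x)$ bounds $y^m$. If $y^m\to y^0$ along a subsequence, then $\nabla L_m(x_m)=0$ gives $y^0\in Y$. Since $x^0$ minimizes $L(\cdot,\bar y,0)$,
$$v(0)+\varepsilon_m(v_1+o(1))\leqslant L(x_m,\bar y,\varepsilon_m)\leqslant v(\varepsilon_m)\leqslant L_m(x^0)\leqslant v(0)+\varepsilon_m\Big(\omega_0+\sum_jy_j^0\omega_j+o(1)\Big).$$
Hence $y^0\in Y^0$. □

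## 3. Main results

Assumptions 2.1 and 2.2 are in force throughout this section. Let $P_j(u)$ be the Taylor polynomial of degree $N$ of $f(x^0,t_j^0+u,0)$ at $u=0$. Let $R_j(u,h)$ be the Taylor polynomial in $u$ of degree $\lfloor N/2\rfloor$ of $\dot f(t_j^0+u,h)$. It is affine in $h$, and $R_j(0,h)=\lambda_j(h)$. Put
$$G_j(u,h,\varepsilon):=\varepsilon^{-2}P_j(u)+\varepsilon^{-1}R_j(u,h).$$
Fix $\delta>0$ so small that
$$P_j(u)\leqslant-\tfrac c2\|u\|^N\quad\forall u\in U_j:=\{u:\ t_j^0+u\in T,\ \|u\|\leqslant\delta\}.\tag{4}$$

For an integer $r\geqslant1$ and tuples $\tau=(\tau_1,\dots,\tau_{2r})$, $w=(w_1,\dots,w_{r-1})$ with $\tau_k\in\mathbb R^p$, $w_k\in\mathbb R^n$, consider the arcs
$$u_\tau(\varepsilon):=\sum_{k=1}^{2r}\varepsilon^{k/r}\tau_k,\qquad h_{\varkappa,w}(\varepsilon):=\varkappa+\sum_{k=1}^{r-1}\varepsilon^{k/r}w_k.$$
Let $K_r(j)$ be the set of $\tau$ such that $t_j^0+u_\tau(\varepsilon)\in T$ for all small $\varepsilon$. Equivalently, for each $i$ with $a_i^\top t_j^0=b_i$, the first nonzero number among $a_i^\top\tau_1,\dots,a_i^\top\tau_{2r}$, if there is one, is negative. Define
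$$\rho_j^r(\varkappa,w):=\sup_{\tau\in K_r(j)}\ \lim_{\varepsilon\downarrow0}G_j\big(u_\tau(\varepsilon),h_{\varkappa,w}(\varepsilon),\varepsilon\big)\in[-\infty,+\infty].$$
The expression under the limit is a Laurent polynomial in $\varepsilon^{1/r}$, so the limit exists and is read off from its coefficients. Put
$$W_r(\varkappa):=\{w:\ q_j^\top w_k=0\ \ \forall j\in J_*^*,\ \forall k;\quad\rho_j^r(\varkappa,w)<+\infty\ \ \forall j\in J^0\}.$$
Our auxiliary problem is
$$F_r(\varkappa):=\Omega_0(\varkappa)+\inf_{w\in W_r(\varkappa)}\ \max_{y\in Y^0}\sum_{j\in J_*^*}y_j\big(\Omega_j(\varkappa)+\rho_j^r(\varkappa,w)\big)\to\min_{\varkappa\in\mathcal X^*}.\tag{5}$$
We set $F_r(\varkappa)=+\infty$ if $\varkappa\notin\mathcal X^*$ or $W_r(\varkappa)=\varnothing$. The choice $\tau=0$ shows that the terms $\rho_j^r$ in the sum are nonnegative, so $F_r>-\infty$.

For $r=1$ there is no variable $w$, and $\rho_j^1(\varkappa)=\rho_j(\varkappa)$ whenever $\lambda_j(\varkappa)=0$. Thus $F_1$ coincides with $F$ wherever $F_1$ is finite.

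We compare $F_r$ with the convex functions
$$\Phi_\varepsilon(h):=\begin{cases}\varepsilon^{-2}\big(f_*(x^0+\varepsilon h,\varepsilon)-v(0)-v_1\varepsilon\big),&x^0+\varepsilon h\in X(\varepsilon),\\+\infty&\text{otherwise}.\end{cases}$$
At feasible points, uniformly for bounded $h$,
$$\Phi_\varepsilon(h)=\lambda_0(h)/\varepsilon+\Omega_0(h)+o(1).\tag{6}$$

### 3.1. Reduction to Taylor polynomials

The error made in replacing $f$ by $P_j+\varepsilon R_j+\varepsilon^2\Omega_j$ need not be $o(\varepsilon^2)$ at the relevant indices. The next lemma absorbs this error in a small relative change of the parameter.

**Lemma 3.1.** *For every bounded set $B\subset\mathbb R^n$ there is a nonnegative function $\theta=\theta(\varepsilon)\to0$ such that the following holds for $h\in B$ and small $\varepsilon$. If $t\in T$ and $d(t)\geqslant\varepsilon^{1/(2N)}$, then $f(x^0+\varepsilon h,t,\varepsilon)<0$. If $u\in U_j$ and $\|u\|\leqslant\varepsilon^{1/(2N)}$, then, with $\varepsilon_\pm:=\varepsilon/(1\pm\theta)$,*
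$$\frac{G_j(u,h,\varepsilon_+)}{1+\theta}-\theta\ \leqslant\ \frac{f(x^0+\varepsilon h,t_j^0+u,\varepsilon)}{\varepsilon^2}-\Omega_j(h)\ \leqslant\ \frac{G_j(u,h,\varepsilon_-)}{1-\theta}+\theta.\tag{7}$$

**Proof.** In the first case, $f\leqslant-c\varepsilon^{1/2}+O(\varepsilon)<0$. In the second case, expand first in $\varepsilon$ and then in $u$. Since $\dot f(\cdot,h)\in C^{N-1}$ and $\lceil N/2\rceil\leqslant N-1$,
$$f(x^0+\varepsilon h,t_j^0+u,\varepsilon)-P_j(u)-\varepsilon R_j(u,h)-\varepsilon^2\Omega_j(h)=o(\|u\|^N)+\varepsilon\,o(\|u\|^{N/2})+\varepsilon^2o(1)$$
as $(u,\varepsilon)\to0$, uniformly in $h\in B$. By (4) and the inequality $2\varepsilon\|u\|^{N/2}\leqslant\varepsilon^2+\|u\|^N$, the modulus of the right-hand side is at most $\theta(\varepsilon)(\varepsilon^2-P_j(u))$ with $\theta(\varepsilon)\to0$. Now (7) follows from the identity
$$(1\pm\theta)\varepsilon^{-2}P_j(u)+\varepsilon^{-1}R_j(u,h)=\frac{G_j(u,h,\varepsilon_\pm)}{1\pm\theta}.\qquad\square$$

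Fix $\varkappa\in\mathbb R^n$ and $\beta\in\mathbb R$, and define
$$E(h,\varepsilon):=\max\Big\{\|h-\varkappa\|,\ \ \frac{\lambda_0(h)}\varepsilon+\Omega_0(\varkappa)-\beta,\ \ \max_{j\in J^0,\,u\in U_j}\big(G_j(u,h,\varepsilon)+\Omega_j(\varkappa)\big)\Big\}.$$
The function $e(\varepsilon):=\min_hE(h,\varepsilon)$ is semialgebraic by the Tarski–Seidenberg theorem. It is therefore monotone near zero and has a limit $e_0=e_0(\varkappa,\beta)\in[0,+\infty]$.

**Lemma 3.2.** *i) If $\varepsilon_m\downarrow0$, $h_m\to\varkappa$ and $\limsup\Phi_{\varepsilon_m}(h_m)\leqslant\beta$, then $e_0=0$.*

*ii) If $e_0=0$, there is a path $h(\varepsilon)\to\varkappa$ with $\limsup\Phi_\varepsilon(h(\varepsilon))\leqslant\beta$.*

**Proof.** Apply Lemma 3.1 to the unit ball centered at $\varkappa$.

i) Put $\varepsilon_m':=\varepsilon_m/(1+\theta(\varepsilon_m))$. The points $x^0+\varepsilon_mh_m$ are feasible for large $m$, so the left inequality in (7) gives
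$$G_j(u,h_m,\varepsilon_m')+\Omega_j(\varkappa)\leqslant o(1)$$
uniformly over $u\in U_j$ with $\|u\|\leqslant\varepsilon_m^{1/(2N)}$. For the other $u\in U_j$, (4) gives $G_j\leqslant-\frac c2\varepsilon_m^{-3/2}+O(\varepsilon_m^{-1})$. By (6), $\lambda_0(h_m)/\varepsilon_m'\leqslant\beta-\Omega_0(\varkappa)+o(1)$. Thus $E(h_m,\varepsilon_m')\to0$, and $e_0=0$.

ii) Let $\tilde h(\varepsilon)$ minimize $E(\cdot,\varepsilon_-)$. Then $\tilde h(\varepsilon)\to\varkappa$ and $\lambda_0(\tilde h(\varepsilon))/\varepsilon\leqslant\beta-\Omega_0(\varkappa)+o(1)$. Lemma 3.1 gives $g(x^0+\varepsilon\tilde h(\varepsilon),\varepsilon)=o(\varepsilon^2)$. By Lemma 2.4 i), there is $h(\varepsilon)=\tilde h(\varepsilon)+o(\varepsilon)$ with $x^0+\varepsilon h(\varepsilon)\in X(\varepsilon)$. It remains to use (6). □

### 3.2. Arcs with fractional exponents

We next express the condition $e_0=0$ in finitely many variables. The same denominator $r$ must serve for the arcs of solutions and for the arcs of indices.

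**Lemma 3.3.** *There is a positive integer $r_0$, depending only on $n,p,N$, such that for every positive multiple $r$ of $r_0$ the equality $e_0=0$ holds if and only if the system*
$$\begin{aligned}&\lim_{\varepsilon\downarrow0}\lambda_0(h_{\varkappa,w}(\varepsilon))/\varepsilon+q_0^\top w_r+\Omega_0(\varkappa)\leqslant\beta,\\&\rho_j^r(\varkappa,w)+q_j^\top w_r+\Omega_j(\varkappa)\leqslant0,\quad j\in J^0,\end{aligned}\tag{8}$$
*has a solution $w=(w_1,\dots,w_{r-1})$, $w_r\in\mathbb R^n$.*

**Proof.** For $h(\varepsilon):=h_{\varkappa,w}(\varepsilon)+\varepsilon w_r$, system (8) reads
$$\begin{aligned}&\lim\lambda_0(h(\varepsilon))/\varepsilon+\Omega_0(\varkappa)\leqslant\beta,\\&\lim G_j(u_\tau(\varepsilon),h(\varepsilon),\varepsilon)+\Omega_j(\varkappa)\leqslant0\quad\forall\tau\in K_r(j),\ j\in J^0.\end{aligned}\tag{9}$$
We apply Proposition 6.1 (see the Appendix) to two families of sets. After denominators are cleared, each family is described by polynomials of degree at most $N+2$. The number of variables is bounded in terms of $n$ and $p$, because one quantified variable $u$ serves for all $j$. We take for $r_0$ the product of the two resulting integers.

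Let $e_0=0$. The sets of minimizers of $E(\cdot,\varepsilon)$ are nonempty and compact, and they shrink to $\varkappa$. By Proposition 6.1 they have a selection that is a convergent power series in $\varepsilon^{1/r}$, with constant term $\varkappa$. Delete its terms of order higher than $\varepsilon$. This changes the selection by $o(\varepsilon)$ and $E$ by $o(1)$. The resulting arc $h(\varepsilon)$ satisfies $E(h(\varepsilon),\varepsilon)\to0$, and hence (9).

Conversely, suppose that an arc $h(\varepsilon)$ satisfies (9), but $e_0>0$. Fix $0<\eta<e_0$ and put
$$C_\varepsilon:=\{h:\ \|h-\varkappa\|\leqslant\eta,\ \lambda_0(h)/\varepsilon+\Omega_0(\varkappa)-\beta\leqslant\eta\}.$$
For small $\varepsilon$, the compact convex sets
$$\{h\in C_\varepsilon:\ G_j(u,h,\varepsilon)+\Omega_j(\varkappa)\leqslant\eta\},\qquad j\in J^0,\ u\in U_j,$$
have no common point. By Helly's theorem, there are $j_l\in J^0$ and $u_l\in U_{j_l}$, $l=0,\dots,n$, such that
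$$\max_{0\leqslant l\leqslant n}\big(G_{j_l}(u_l,h,\varepsilon)+\Omega_{j_l}(\varkappa)\big)\geqslant\eta\quad\forall h\in C_\varepsilon.\tag{10}$$
For each of the finitely many tuples $(j_0,\dots,j_n)$, the set of $\varepsilon$ for which such $u_l$ exist is semialgebraic. Hence one tuple serves for all small $\varepsilon$. For this tuple, the vectors $(u_0,\dots,u_n)$ satisfying (10) form a compact set. By Proposition 6.1 we may take $u_l=u_l(\varepsilon)$ to be convergent power series in $\varepsilon^{1/r}$.

By (9), $h(\varepsilon)\in C_\varepsilon$ for small $\varepsilon$. Substitute it into (10) and consider each $l$.

If $u_l(0)\ne0$, then $P_{j_l}(u_l(0))<0$, and the $l$-th term tends to $-\infty$.

If $u_l(0)=0$, delete from $u_l(\varepsilon)$ the terms of order higher than $\varepsilon^2$ to obtain an arc $u_\tau(\varepsilon)$. The description of $K_r(j_l)$ by first nonzero coefficients shows that $\tau\in K_r(j_l)$. Since $u_l-u_\tau=o(\varepsilon^2)$, the $l$-th term changes by $o(1)$. By (9), its limit is nonpositive.

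Thus (10) fails for small $\varepsilon$, a contradiction. □

**Lemma 3.4.** *System (8) is solvable if and only if $\varkappa\in\mathcal X^*$ and, for some $w\in W_r(\varkappa)$,*
$$\Omega_0(\varkappa)+\max_{y\in Y^0}\sum_{j\in J_*^*}y_j\big(\Omega_j(\varkappa)+\rho_j^r(\varkappa,w)\big)\leqslant\beta.$$

**Proof.** Let (8) hold. Its first line and the choice $\tau=0$ show that $\lambda_j(h_{\varkappa,w}(\varepsilon))/\varepsilon$ is bounded above for every $j\in J^0\cup\{0\}$. Hence $\varkappa\in\mathcal X^*$. By (1) with $y=\bar y$, these quotients are also bounded below for $j\in J_*^*$. This forces $q_j^\top w_k=0$ for $j\in J_*^*$, $k<r$. Thus $w\in W_r(\varkappa)$.

Now take any $\varkappa\in\mathcal X^*$ and $w\in W_r(\varkappa)$. By (1), $\lambda_0(h_{\varkappa,w}(\varepsilon))\equiv0$. Consider the linear program of minimizing $q_0^\top w_r$ subject to the second line of (8). It is feasible, because $q_j^\top(\bar x-x^0)<0$ for all $j\in J^0$. Its dual maximizes $\sum y_j(\Omega_j+\rho_j^r)$, the sum being taken over the indices with finite $\rho_j^r$, on the set
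$$Y':=\{y\in Y:\ y_j=0\text{ if }\rho_j^r(\varkappa,w)=-\infty\}.$$
We have $Y^0\subset Y'$, since $\rho_j^r\geqslant0$ for $j\in J_*^*$. If $\lambda_j(\varkappa)<0$, then $\rho_j^r=-\infty$ by (4). Therefore every $y\in Y'$ satisfies
$$0=\lambda_0(\varkappa)+\sum_jy_j\lambda_j(\varkappa)=\omega_0+\sum_jy_j\omega_j-v_1.$$
So $Y'=Y^0$, and linear programming duality completes the proof. □

### 3.3. The derivative of the solution function

Let $\mathcal M$ denote the set of minimizers of $F_r$, with $\mathcal M:=\varnothing$ if $F_r\equiv+\infty$.

**Theorem 3.5.** *Let Assumptions 2.1 and 2.2 hold, and let $r$ be a positive multiple of $r_0(n,p,N)$. Then:*

*i) the functions $\Phi_\varepsilon$ epi-converge to $F_r$, which is therefore convex, lower semicontinuous, and the same for all such $r$;*

*ii) if $F_r\not\equiv+\infty$, then for any $o(\varepsilon^2)$-optimal path all cluster points of $(x(\varepsilon)-x^0)/\varepsilon$ belong to $\mathcal M$;*

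*iii) if $\mathcal M$ is nonempty and bounded, then* (SIP($\varepsilon$)) *has optimal solutions for small $\varepsilon$,*
$$v(\varepsilon)=v(0)+v_1\varepsilon+\varepsilon^2\min F_r+o(\varepsilon^2),$$
*and $\operatorname{dist}\big((x(\varepsilon)-x^0)/\varepsilon,\mathcal M\big)\to0$ for any $o(\varepsilon^2)$-optimal path;*

*iv) if $F_r\not\equiv+\infty$ and each $H(y)$, $y\in Y^0$, is positive definite on the subspace $\{h:q_j^\top h=0,\ j\in J_*^*\}$, then problem (5) has a unique solution $\varkappa^*$, and every $o(\varepsilon^2)$-optimal path satisfies*
$$x(\varepsilon)=x^0+\varepsilon\varkappa^*+o(\varepsilon).$$

**Proof.** i) Let $\varepsilon_m\downarrow0$ and $h_m\to\varkappa$. For any real $\beta>\liminf\Phi_{\varepsilon_m}(h_m)$, apply Lemma 3.2 i) to a subsequence, and then Lemmas 3.3 and 3.4. This gives $F_r(\varkappa)\leqslant\beta$. Hence
$$F_r(\varkappa)\leqslant\liminf\Phi_{\varepsilon_m}(h_m).\tag{11}$$

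Next, let $F_r(\varkappa)$ be finite. By Lemmas 3.4 and 3.3, $e_0(\varkappa,\beta)=0$ for all $\beta>F_r(\varkappa)$. Since $E$ is 1-Lipschitz in $\beta$, the same holds for $\beta=F_r(\varkappa)$. Lemma 3.2 ii) provides a path with
$$h(\varepsilon)\to\varkappa,\qquad\limsup\Phi_\varepsilon(h(\varepsilon))\leqslant F_r(\varkappa).\tag{12}$$
Relations (11) and (12) are the asserted epi-convergence. Parts ii) and iii) now follow by the usual arguments for epi-limits [9, Chapter 7].

ii) Let $h_m:=(x(\varepsilon_m)-x^0)/\varepsilon_m\to\varkappa^*$. For any $\varkappa$ with finite $F_r(\varkappa)$ and the path (12), we have $\Phi_{\varepsilon_m}(h_m)\leqslant\Phi_{\varepsilon_m}(h(\varepsilon_m))+o(1)$. Thus $F_r(\varkappa^*)\leqslant F_r(\varkappa)$.

iii) Take a closed ball $B$ whose interior contains $\mathcal M$. By (11) and compactness, there is $\gamma>0$ such that $\Phi_\varepsilon\geqslant\min F_r+\gamma$ on the boundary of $B$ for small $\varepsilon$. By (12), $\Phi_\varepsilon\leqslant\min F_r+o(1)$ at some interior point. Convexity then gives $\Phi_\varepsilon\geqslant\min F_r+\gamma$ outside $B$. Hence the lower semicontinuous function $\Phi_\varepsilon$ attains its minimum, and the difference quotients of any $o(\varepsilon^2)$-optimal path eventually lie in $B$. It remains to apply ii), (11) and (12).

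iv) Since $G_j$ is affine in $h$, the set $\{(\varkappa,w):\varkappa\in\mathcal X^*,\ w\in W_r(\varkappa)\}$ is convex, and the functions $\rho_j^r$, $j\in J_*^*$, are convex on it. The Hessian of $\Omega_0+\sum_jy_j\Omega_j$ is $H(y)$. It is positive definite on the directions of $\mathcal X^*$, uniformly over the compact set $Y^0$. Maximization in $y$ and minimization in $w$ preserve convexity, so $F_r-\mu\|\cdot\|^2$ is convex for some $\mu>0$. A proper lower semicontinuous strongly convex function has exactly one minimizer, and iii) applies. □

The condition $F_r\not\equiv+\infty$ has a simple sufficient test. It bounds the quotient that appears in Kawasaki's curvature term [5].

**Corollary 3.6.** *Under the assumptions of Theorem 3.5, suppose that for some $\varkappa\in\mathcal X^*$ and $C>0$,*
$$\dot f(t,\varkappa)\leqslant C\sqrt{-f(x^0,t,0)}\quad\forall t\in T.$$
*Then $F_r(\varkappa)<+\infty$. In particular, if $f$ does not depend on $\varepsilon$, then $F_r(0)<+\infty$, and the metric projection onto $X(0)$ is directionally differentiable at every point $z$ whose projection is $x^0$.*

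**Proof.** The inequality gives $g(x^0+\varepsilon\varkappa,\varepsilon)=O(\varepsilon^2)$. By Lemma 2.4 i) and (6), $\Phi_\varepsilon$ is bounded along some path $\varkappa+O(\varepsilon)$. Now use (11). If $f$ does not depend on $\varepsilon$, the hypothesis holds with $\varkappa=0$. For the projection, apply Theorem 3.5 iv) to $f_*=\frac12\|x-z-\varepsilon z'\|^2$ with an arbitrary direction $z'$. □

### 3.4. Complete expansion for smooth data

The next theorem also covers the case $F_r\equiv+\infty$.

**Theorem 3.7.** *Let Assumptions 2.1–2.3 hold, and let $f_*,f\in C^\infty$. Then for small $\varepsilon$ problem* (SIP($\varepsilon$)) *has a unique solution $x(\varepsilon)$. There are vectors $\xi_i$ and rational numbers*
$$\frac N{2N-2}\leqslant\gamma_1<\gamma_2<\dots,\qquad\gamma_i\to\infty,$$
*such that, for every positive integer $k$,*
$$x(\varepsilon)=x^0+\sum_{\gamma_i<k}\varepsilon^{\gamma_i}\xi_i+O(\varepsilon^k).$$
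*In particular, $(x(\varepsilon)-x^0)/\varepsilon$ either converges or tends to infinity in norm.*

**Proof.** Put $\alpha:=N/(N-1)\in(1,2]$ and take $\varkappa\in\mathcal X^*$. For $t\in T$,
$$f(x^0+\varepsilon\varkappa,t,\varepsilon)\leqslant-c\,d(t)^N+C\varepsilon d(t)+C\varepsilon^2\leqslant C'\varepsilon^\alpha.$$
By Lemma 2.4 i), there is a feasible point $\tilde x=x^0+\varepsilon\varkappa+O(\varepsilon^\alpha)$, and $f_*(\tilde x,\varepsilon)=v(0)+v_1\varepsilon+O(\varepsilon^\alpha)$. On the other hand, for feasible $x$ in a fixed small ball around $x^0$,
$$f_*(x,\varepsilon)\geqslant L(x,\bar y,\varepsilon)\geqslant v(0)+v_1\varepsilon+\mu\|x-x^0\|^2-C\varepsilon^2$$
with $\mu>0$. So the closed convex set $\{x\in X(\varepsilon):f_*(x,\varepsilon)\leqslant f_*(\tilde x,\varepsilon)\}$, which contains $\tilde x$, misses the boundary of this ball and lies within $O(\varepsilon^{\alpha/2})$ of $x^0$. Optimal solutions therefore exist, and all of them satisfy
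$$\|x(\varepsilon)-x^0\|=O(\varepsilon^{\alpha/2})=o(\varepsilon^{1/2}).\tag{13}$$

By Lemma 2.4 ii), along any sequence $\varepsilon_m\downarrow0$ the multipliers in (3) are bounded, and the Hessians of $L_m$ on the ball $\|x-x^0\|\leqslant\varepsilon_m^{1/2}$ approach the set $\{H(y):y\in Y^0\}$. Hence there are $\mu',C>0$ such that, for small $\varepsilon$,
$$\mu'\|x-x(\varepsilon)\|^2\leqslant f_*(x,\varepsilon)-v(\varepsilon)+Cg(x,\varepsilon)\quad\text{if }\|x-x^0\|\leqslant\varepsilon^{1/2}.\tag{14}$$
Together with (13), this proves uniqueness.

Fix $k$. Let $\hat f_*$ and $\hat f_j$ be the Taylor polynomials of degree $6Nk$, in all variables, of $f_*$ at $(x^0,0)$ and of $f$ at $(x^0,t_j^0,0)$. For $\|x-x^0\|\leqslant\varepsilon^{1/2}$ and $\|t-t_j^0\|\leqslant\varepsilon^{1/(3N)}$, their errors are $o(\varepsilon^{2k})$. For the same $x$ and for $t\in T$ with $d(t)\geqslant\varepsilon^{1/(3N)}$, we have $f\leqslant-c\varepsilon^{1/3}+O(\varepsilon^{1/2})<0$.

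Consider the semialgebraic problem of minimizing $\hat f_*(x,\varepsilon)$ subject to $\|x-x^0\|\leqslant\varepsilon^{1/2}$ and
$$\hat f_j(x,t,\varepsilon)\leqslant\varepsilon^{2k}\quad\text{for all }j\in J^0\text{ and }t\in T\text{ with }\|t-t_j^0\|\leqslant\varepsilon^{1/(3N)}.$$
Its feasible set is compact and contains $x(\varepsilon)$. By Proposition 6.1, it has a solution $x^{(k)}(\varepsilon)$ given by a convergent Puiseux series. The estimates above give $f_*(x^{(k)},\varepsilon)\leqslant v(\varepsilon)+\varepsilon^{2k}$ and $g(x^{(k)},\varepsilon)\leqslant2\varepsilon^{2k}$ for small $\varepsilon$. By (14),
$$x(\varepsilon)=x^{(k)}(\varepsilon)+O(\varepsilon^k).$$
Thus all the series $x^{(l)}$, $l\geqslant k$, have the same finitely many terms of order less than $k$. These terms define the expansion, with zero terms added if there are only finitely many in all. The bound on $\gamma_1$ follows from (13). □

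The exponent $N/(2N-2)$ is attained for every even $N=2m$. Take $T=[0,1]$, $f_*=x_2+\frac12\|x\|^2$ and $f=-t^N+\varepsilon t+x_1t^m-x_2$. Eliminate $x_2$ and put $t=\varepsilon^{1/(N-1)}\tau$, $x_1=\varepsilon^{m/(N-1)}\xi$. The objective divided by $\varepsilon^{N/(N-1)}$ converges locally uniformly to
$$\tfrac12\xi^2+\max_{\tau\geqslant0}(\tau+\xi\tau^m-\tau^N).$$
This function has a positive derivative at $\xi=0$, so its minimizer is nonzero.

## 4. The role of Assumption 2.2

We first show that no weaker condition on the nominal constraint function can replace Assumption 2.2. The construction uses lacunary scales, an idea familiar from Shapiro's nondifferentiable projection [10].

**Theorem 4.1.** *Let $\varphi\in C^\infty(\mathbb R^p)$ be nonnegative on $T$ and have a nonempty finite set $T_a$ of zeros in $T$. The following statements are equivalent:*

*a) $\varphi(t)\geqslant c\,d(t)^N$ on $T$ for some $c>0$ and some integer $N\geqslant2$;*

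*b) in every problem with $C^\infty$ data that satisfies Assumptions 2.1, 2.3 and $f(x^0,\cdot,0)=-\varphi$, any path of optimal solutions with $x(\varepsilon)-x^0=O(\varepsilon)$ has a right derivative at zero.*

**Proof.** By Theorem 3.7, a) implies b). Suppose that a) fails. Then there are a zero of $\varphi$, which we place at the origin, and points $u_k\in T$ such that
$$0<\varphi(u_k)\leqslant\|u_k\|^{2k},\qquad\|u_{k+1}\|\leqslant\|u_k\|/4,\qquad\|u_1\|<1.$$
The closed balls $B_k$ with centers $u_k$ and radii $\|u_k\|/2$ are disjoint, and we may assume that they miss $T_a$.

Take a smooth function $\chi$ supported in the unit ball, with $0\leqslant\chi\leqslant1=\chi(0)$, and put $\chi_k(t):=\chi(2(t-u_k)/\|u_k\|)$. Let $\beta_k$ be the largest number such that $\beta_k\chi_k\leqslant\sqrt\varphi$ on $T$. Then $0<\beta_k\leqslant\|u_k\|^k$, and equality in $\beta_k\chi_k\leqslant\sqrt\varphi$ holds at some $t_k\in B_k\cap T$. Passing to a subsequence, which preserves all these properties, we may assume that $\beta_k$ decreases and
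$$\beta_{k+1}\leqslant\sigma_k/k,\qquad\text{where }\sigma_k:=\min\{\varphi(t):t\in T\cap(B_1\cup\dots\cup B_k)\}>0.$$
The function $\psi:=\sum_k\beta_k\chi_k$ is of class $C^\infty$, because the $C^l$ norm of its $k$-th term is at most $C_l\|u_k\|^{k-l}$.

Consider the problem with $n=2$ and
$$f_*=\tfrac12(x_1-\varepsilon)^2+x_2+\tfrac12x_2^2,\qquad f=\psi(t)x_1-\varphi(t)-x_2.$$
Its solution is the projection of $(\varepsilon,-1)$ onto the epigraph of the convex function $\zeta(s):=\max_{t\in T}(\psi(t)s-\varphi(t))$. We have $0\leqslant\zeta(s)\leqslant s^2/4$. Thus $x^0=0$, $\|x(\varepsilon)\|\leqslant\varepsilon$, and the hypotheses of b) hold.

For $s_k:=2\sqrt{\varphi(t_k)}$ we have $\zeta(s_k)=s_k^2/4$ and $s_k/2=\psi(t_k)\in\partial\zeta(s_k)$. Hence $x_1(\varepsilon)=s_k$ for $\varepsilon=s_k+(1+s_k^2/4)s_k/2$. Along these values, $x_1(\varepsilon)/\varepsilon\to2/3$.

For $\varepsilon=\sigma_k$, the function $\varepsilon\psi-\varphi$ is nonpositive on $T\cap(B_1\cup\dots\cup B_k)$, so $\zeta(\varepsilon)\leqslant\beta_{k+1}\varepsilon\leqslant\varepsilon^2/k$. Comparison with the feasible point $(\varepsilon,\zeta(\varepsilon))$ gives $(x_1(\varepsilon)-\varepsilon)^2=o(\varepsilon^2)$. Along these values, $x_1(\varepsilon)/\varepsilon\to1$.

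Both sequences of parameters tend to zero, so b) fails. □

Without Assumption 2.2, a conditional statement remains true for $C^2$ data.

**Theorem 4.2.** *Let Assumption 2.1 hold. Suppose that $\varepsilon_m\downarrow0$, that $x_m$ solves* (SIP($\varepsilon_m$))*, that $(x_m-x^0)/\varepsilon_m\to\varkappa^*$, and that the multipliers in (3) satisfy*
$$\sum_sy_{sm}\,d(t_{sm})^2=O(\varepsilon_m^2).\tag{15}$$
*Then $\varkappa^*$ solves problem (2), $\rho_j(\varkappa^*)<+\infty$ for all $j\in J_*^*$, and*
$$V_m:=\varepsilon_m^{-2}\big(v(\varepsilon_m)-v(0)-v_1\varepsilon_m\big)\to F(\varkappa^*).$$

**Proof.** For bounded $h$ and $\tau\in K(j)$, as $\varepsilon\to0$ and $\varepsilon\tau\to0$,
$$f(x^0+\varepsilon h,t_j^0+\varepsilon\tau,\varepsilon)=\varepsilon\lambda_j(h)+\varepsilon^2\big(\Omega_j(h)+\Psi_j(\tau,h)+o(1)(1+\|\tau\|^2)\big).\tag{16}$$
Fix $y\in Y^0$ and $\tau_j\in K(j)$. For large $m$,
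$$v(\varepsilon_m)\geqslant f_*(x_m,\varepsilon_m)+\sum_jy_jf(x_m,t_j^0+\varepsilon_m\tau_j,\varepsilon_m).$$
Apply (16) and (1), pass to the limit, and take the supremum over $y$ and $\tau_j$. This gives $F(\varkappa^*)\leqslant\liminf V_m$.

For $s\in S_{jm}$ put $\tau_{sm}:=(t_{sm}-t_j^0)/\varepsilon_m$. Let $\Gamma$ be the face of $T$ whose relative interior contains $t_{sm}$. The vector $\nabla_tf(x_m,t_{sm},\varepsilon_m)$ is orthogonal to the directions of $\Gamma$. If a pair $(j,\Gamma)$ occurs for infinitely many $m$, then $t_j^0\in\Gamma$ and $\nabla_tf(x^0,t_j^0,0)$ is orthogonal to these directions too. There are finitely many pairs, so $\tau_{sm}\in K(j)$ for all large $m$.

For $\varkappa\in\mathcal X^*$, the inequality $v(\varepsilon_m)\leqslant L_m(x^0+\varepsilon_m\varkappa)$, together with (15) and (16), gives
$$V_m\leqslant\Omega_0(\varkappa)+\sum_{j\in J^0}\Big(y_j^m\Omega_j(\varkappa)+\sum_{s\in S_{jm}}y_{sm}\Psi_j(\tau_{sm},\varkappa)\Big)+o(1).\tag{17}$$
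Since $t_j^0$ maximizes $f(x^0,\cdot,0)$ on $T$, the quadratic part of $\Psi_j$ is nonpositive on $K(j)$. Thus $\Psi_j(\tau,\varkappa)\leqslant C\|\tau\|$ there. By the Cauchy–Schwarz inequality and (15), the inner sum in (17) is at most $C'(y_j^m)^{1/2}$. Hence $V_m$ is bounded above. This gives $F(\varkappa^*)<+\infty$, so $\rho_j(\varkappa^*)<+\infty$ for $j\in J_*^*$, and it gives $\lambda_0(\varkappa^*)\leqslant0$. Feasibility of $x_m$ gives $\lambda_j(\varkappa^*)\leqslant0$ for $j\in J^0$. Therefore $\varkappa^*\in\mathcal X^*$.

Finally, let $F(\varkappa)<+\infty$. For $j\in J_*^*$ the inner sum in (17) is at most $y_j^m\rho_j(\varkappa)$. For $j\notin J_*^*$ its upper bound $C'(y_j^m)^{1/2}$ tends to zero by Lemma 2.4 ii). The same lemma then yields $\limsup V_m\leqslant F(\varkappa)$. This proves optimality of $\varkappa^*$, and the choice $\varkappa=\varkappa^*$ gives $V_m\to F(\varkappa^*)$. □

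## 5. Comparison with known results

Theorem 3.6 of [1] assumes that the perturbed active sets have bounded cardinality and that all active indices have finite derivatives. These assumptions imply (15). It also requires Assumption 3.2 of [1], which amounts to $\rho_j(\varkappa^*)<+\infty$ for certain $j\in J_*^*$. In Theorem 4.2 this property is a conclusion.

Theorem 3.5 assumes nothing about the perturbed solutions or indices. The following example shows that its conclusion is given neither by problem (2) nor by parabolic paths.

**Example 5.1.** Let $n=3$, $T=[-1,1]$, and
$$f_*=x_3+\tfrac12\big((x_1-\varepsilon)^2+x_2^2+x_3^2\big),\qquad f=-t^6+x_1t^3+x_2t-x_3+\|x\|^4.$$
Here $x^0=0$, $T_a=\{0\}$, $N=6$, $Y^0=\{1\}$, $v_1=0$ and $\mathcal X^*=\{\varkappa:\varkappa_3=0\}$. Assumptions 2.1–2.3 hold, and the feasible set is bounded. The arcs $u=\varepsilon\tau$ show that both $F$ and $F_r$ are infinite unless $\varkappa_2=0$. So let $\varkappa=(\varkappa_1,0,0)$. Then $F(\varkappa)=\frac12(\varkappa_1-1)^2$.

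To compute $F_r$, take $r$ divisible by $3r_0$ and write $\varkappa_1=10s^3$. Admissible arcs $h$ have $h_3=0$, and the substitution $u=\varepsilon^{1/3}z$ gives
$$G=-z^6+h_1z^3+\varepsilon^{-2/3}h_2z.$$
We use the identity
$$-z^6+10s^3z^3-12s^5z=5s^6-(z^2-sz-s^2)^2(z^2+2sz+5s^2).$$
For the arc $h=(\varkappa_1,-12s^5\varepsilon^{2/3},0)$, it gives $G\leqslant5s^6$ for all $u$. For an arbitrary admissible arc, at $z_\pm=s(1\pm\sqrt5)/2$ it gives
$$G=5s^6+(\varepsilon^{-2/3}h_2+12s^5)z_\pm+o(1).$$
Since $z_+z_-\leqslant0$, one of the two limits is at least $5s^6=\varkappa_1^2/20$. Consequently,
$$F_r(\varkappa)=\tfrac12(\varkappa_1-1)^2+\tfrac1{20}\varkappa_1^2.$$

For a feasible parabolic path $\varepsilon\varkappa+\varepsilon^2w+o(\varepsilon^2)$, the constraint at $t=(\varepsilon\varkappa_1/2)^{1/3}$ forces $w_3\geqslant\varkappa_1^2/4$. By Lemma 2.4 i), equality can be achieved. The three approaches give the following results.

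| Auxiliary problem | Term added to $\frac12(\varkappa_1-1)^2$ | Minimizer $\varkappa_1$ | Minimum |
|---|---|---|---|
| Problem (2), from [1] | $0$ | $1$ | $0$ |
| Parabolic paths | $\varkappa_1^2/4$ | $2/3$ | $1/6$ |
| Problem (5) | $\varkappa_1^2/20$ | $10/11$ | $1/22$ |

By Theorem 3.5, $x(\varepsilon)=\varepsilon(10/11,0,0)+o(\varepsilon)$ and $v(\varepsilon)=\varepsilon^2/22+o(\varepsilon^2)$.

Thus the assumption on the active indices in [1] cannot simply be dropped, even when $\varkappa^*$ exists: the minimax problem has to change. Moreover, no parabolic path comes close to the optimal second-order coefficient, so the example lies outside the theories of [2–4; 6]. Its data are polynomial, so the bare existence of the derivative also follows from definability [7; 8]. Theorem 3.5 adds the problem that the derivative solves, and it applies to $C^N$ data that need not be definable.

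Our results have three limitations. Under quadratic growth, [3; 4] also treat nonconvex problems and manifolds of active indices, which we do not consider. The integer $r_0$ comes from quantifier elimination, and we have not tried to make it small. When $F_r\equiv+\infty$, problem (5) gives no information on the derivative, although Theorem 3.7 still applies under its hypotheses.

## 6. Appendix

The following uniform version of the Puiseux expansion is a standard consequence of quantifier elimination.

**Proposition 6.1.** *For all positive integers $k,D$ there is a positive integer $r_0$ with the following property. Let $Z(\varepsilon)$, $0<\varepsilon<\varepsilon_1$, be nonempty compact subsets of a fixed bounded set in a Euclidean space. Suppose that the relation $z\in Z(\varepsilon)$ is expressed by a prenex first-order formula in at most $k$ real variables, involving any finite number of real polynomials of degree at most $D$. Then there is a convergent power series $z(\varepsilon)$ in $\varepsilon^{1/r_0}$ such that $z(\varepsilon)\in Z(\varepsilon)$ for all small $\varepsilon>0$.*

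**Proof.** We use [11, Theorem 14.16]: a prenex formula over the reals is equivalent to a quantifier-free formula whose degrees are bounded in terms of the original degrees and the number of variables only.

Let $z(\varepsilon)$ be the lexicographically smallest point of $Z(\varepsilon)$. The graph of each coordinate $z_i$ is described by a prenex formula whose number of variables is bounded in terms of $k$. It is therefore described by sign conditions on finitely many nonzero polynomials in $(\varepsilon,z_i)$ of degree at most $D'=D'(k,D)$.

A graph has no interior points, so at each of its points one of these polynomials vanishes. Semialgebraic subsets of the line are finite unions of points and intervals, and semialgebraic functions are piecewise continuous. Hence, on some interval $(0,\varepsilon_2)$, the function $z_i$ is a bounded continuous root of a single nonzero polynomial of degree at most $D'$. By the Newton–Puiseux theorem, near zero it is a convergent power series in $\varepsilon^{1/l}$ for some $l\leqslant D'$. Take $r_0:=D'!$. □

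## References

1. Kostyukova O. I., Tchemisova T. V. Parametric semi-infinite programming problems: properties of solution functions. *Trudy Instituta Matematiki NAN Belarusi*, 2026, vol. 34, iss. 1s, pp. 32–49.

2. Bonnans J. F., Cominetti R. Perturbed optimization in Banach spaces III: Semi-infinite optimization. *SIAM Journal on Control and Optimization*, 1996, vol. 34, pp. 1555–1567.

3. Bonnans J. F., Cominetti R., Shapiro A. Sensitivity analysis of optimization problems under second order regular constraints. *Mathematics of Operations Research*, 1998, vol. 23, iss. 4, pp. 806–831.

4. Bonnans J. F., Shapiro A. *Perturbation Analysis of Optimization Problems*. New York, Springer, 2000.

5. Kawasaki H. The upper and lower second order directional derivatives of a sup-type function. *Mathematical Programming*, 1988, vol. 41, pp. 327–339.

6. Mohammadi A., Mordukhovich B. S., Sarabi M. E. Parabolic regularity in geometric variational analysis. *Transactions of the American Mathematical Society*, 2021, vol. 374, pp. 1711–1763.

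7. Bolte J., Daniilidis A., Lewis A. Tame functions are semismooth. *Mathematical Programming*, 2009, vol. 117, pp. 5–19.

8. Ouyang W., Milzarek A. From metric to strong metric regularity: A second subderivative criterion for definable prox-regular subdifferentials. Preprint arXiv:2611.17164, 2026.

9. Rockafellar R. T., Wets R. J.-B. *Variational Analysis*. Berlin, Springer, 1998.

10. Shapiro A. Directionally nondifferentiable metric projection. *Journal of Optimization Theory and Applications*, 1994, vol. 81, pp. 203–204.

11. Basu S., Pollack R., Roy M.-F. *Algorithms in Real Algebraic Geometry*. 2nd ed. Berlin, Springer, 2006.
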